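\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{restated}[1]
  {\par\medskip\noindent\textbf{#1.}\ \itshape}{\par}

\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Rst}{\mathit{Rst}}

\title{Decomposing Approximate Causal Abstractions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A high-level causal model rarely matches the low-level model that it
summarizes. Beckers, Eberhardt, and Halpern (2019) asked when the mismatch can
be removed by changing the equations of just one of the two models. Their main
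theorem puts this question, for either level, in nondeterministic polynomial
time. Here we give a short proof of that theorem. The definition of abstraction
reads only a few entries of each structural equation, so the other entries can
be made constant, and the resulting model is small enough to be guessed and run.
One argument covers both levels, with none of the compatibility conditions of
the original proof. Finally, we consider their companion claim about
constructive maps, which is known to be false as stated, and prove it under a
condition on the individual clusters of variables.
\end{abstract}

\section{INTRODUCTION}

Scientists often keep two causal models of one system: a detailed model that
stays close to the measurements, and a coarse model that is easier to reason
with. Ideally, the two agree about the effects of interventions. Rubenstein et
al.\ (2017) and Beckers and Halpern (2019) made this ideal precise, and Beckers,
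Eberhardt, and Halpern (2019) (BEH from here on) showed how to measure
departures from it. When there is a departure, it is natural to ask whether it
can be blamed on the equations at one level. If new equations at that level
restore exact agreement, then the approximate abstraction splits into an exact
abstraction and an approximation within a level.

BEH's main theorem says that whether such equations exist can be decided in
nondeterministic time polynomial in the number $N$ of pairs consisting of a
low-level context and an allowed intervention. The obstacle is that the
equations may be far too large to guess. Consider the climate example that BEH
take from Chalupka et al.\ (2016), where a map of wind speeds over the Pacific
affects a map of sea surface temperatures. Written as a table, the equation for
a single temperature has an entry for every possible wind map, so its size is
exponential in the number of grid points.

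BEH therefore work with the $N$ states that the unknown model would have to
produce. This obliges them to say which lists of states come from an acyclic
model, and to build equations from such a list. That step takes up most of their
proof, and it can be avoided. Running the climate model once reads one entry of
the temperature table, and running it $N$ times reads at most $N$. If suitable
equations exist at all, then they remain suitable when every unread entry is
overwritten by a constant. So we can guess the model after all, and check it
against the definition of abstraction.

Our main contribution is the resulting proof of BEH's theorem, for both levels
and for both of their notions of acyclicity. It is a small-model argument of a
familiar kind; Section~\ref{sec:main} discusses its antecedents, and shows that
the step it removes has a gap. BEH also state a second theorem, about maps that
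cluster variables. Fan and Zhang (2026) have shown that this one is false
without a further hypothesis, so it has no proof at full strength.
Section~\ref{sec:constructive} proves a corrected version.

\section{PRELIMINARIES}

We use the framework of Halpern (2016) and BEH, with notation that treats an
equation as a table.

\begin{definition}
A \emph{causal model} $M$ consists of finite sets $\U$ and $\V$ of
\emph{exogenous} and \emph{endogenous} variables, a finite nonempty range
$\R(X)$ for each variable $X$, an \emph{equation} $F_X$ for each $X\in\V$, and a
set $\I$ of \emph{allowed interventions}. The function $F_X$ computes a value of
$X$ from values of the other variables. An \emph{intervention} $\iota$ assigns
values to some endogenous variables. Two models are \emph{similar} if they
differ at most in their equations.
\end{definition}

We write $\R(\vec X)$ for the set of joint settings of the variables $\vec X$.
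The elements of $\R(\U)$ are \emph{contexts}, and those of $\R(\V)$ are
\emph{states}.

A model is \emph{recursive} if for each context $\vec u$ there is a linear order
$\prec_{\vec u}$ on $\V$ such that, in context $\vec u$, each $F_X$ depends only
on the variables preceding $X$. It is \emph{strongly recursive} if one order
serves for all contexts.\footnote{BEH use the second notion in their main text
and the first in their appendix. They work with partial orders; passing to
linear extensions gives the same classes of models.} All our models are
recursive and come with such orders. We can thus regard $F_X$ as a table with
one \emph{entry} for each context $\vec u$ and each setting of the
$\prec_{\vec u}$-predecessors of $X$. Every way of choosing orders and filling
in these tables gives a recursive model.

To \emph{solve} $M$ in context $\vec u$ under intervention $\iota$, go through
the variables in the order $\prec_{\vec u}$. If $\iota$ sets $X$, give $X$ that
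value. Otherwise, read the entry of $F_X$ indexed by $\vec u$ and the values
found so far. The result, $M(\vec u,\iota)$, is the only state that agrees with
$\iota$ and satisfies the equations of the variables that $\iota$ does not set.

\subsection{Abstraction}

Let $M_L$ and $M_H$ be a low-level and a high-level model, and let
$\tau:\R_L(\V_L)\to\R_H(\V_H)$. The following notions are due to Beckers and
Halpern (2019); we give them in the form used by BEH.

\begin{definition}
Let $\Rst(\iota)$ be the set of states that agree with $\iota$. If
$\tau(\Rst(\iota))=\Rst(\kappa)$ for a high-level intervention $\kappa$, put
$\omega_\tau(\iota)=\kappa$.\footnote{This determines $\kappa$ up to the setting
of variables that have only one value, which affects no solution.} The domain of
the partial map $\omega_\tau$ is denoted $\I_L^\tau$. The models are
\emph{$\tau$-consistent} if $\tau$ is surjective, $\omega_\tau$ maps $\I_L$ onto
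$\I_H$, and $|\R_L(\U_L)|\ge|\R_H(\U_H)|$.
\end{definition}

\begin{definition}
$M_H$ is a \emph{$\tau$-abstraction} of $M_L$ if the models are
$\tau$-consistent and some surjection $\tau_\U:\R_L(\U_L)\to\R_H(\U_H)$
satisfies
\begin{equation}\label{eq:abs}
\tau\bigl(M_L(\vec u,\iota)\bigr)
 =M_H\bigl(\tau_\U(\vec u),\omega_\tau(\iota)\bigr)
\qquad\text{for all }\vec u\in\R_L(\U_L),\ \iota\in\I_L .
\end{equation}
\end{definition}

BEH's \emph{$\tau$-$\alpha$ approximate abstractions} are defined in the same
way, except that the two sides of (\ref{eq:abs}) need only be within distance
$\alpha$ in a given metric. All that we use about them is that the models are
$\tau$-consistent. Note that $\tau$-consistency does not involve the equations,
so it is preserved when either model is replaced by a similar one.

\begin{definition}
Let $\V_H=\{Y_1,\ldots,Y_n\}$. The map $\tau$ is \emph{constructive} if $\V_L$
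can be split into nonempty \emph{clusters} $\vec Z_1,\ldots,\vec Z_n$ and a
possibly empty remainder $\vec Z_{n+1}$ so that
$\tau(\vec v)=(\tau_1(\vec z_1),\ldots,\tau_n(\vec z_n))$ for some maps
$\tau_j:\R_L(\vec Z_j)\to\R_H(Y_j)$. Here $\vec z_j$ is the restriction of
$\vec v$ to $\vec Z_j$.
\end{definition}

\section{DECOMPOSING AN APPROXIMATE ABSTRACTION}\label{sec:main}

Put $N=|\I_L|\times|\R_L(\U_L)|$. We assume that $\I_L$ is nonempty, since
otherwise (\ref{eq:abs}) is vacuous and there is nothing to decide.

We measure time as BEH do. Their bound suppresses the size of a single state or
context, and the cost of evaluating the given models, $\tau$, and $\omega_\tau$:
their algorithm guesses orders and states, runs through the variables, and
evaluates these maps without charging for any of this. We also give an explicit
count, in which $m=\max(|\V_L|,|\V_H|)$ and a \emph{basic operation} guesses,
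copies, or compares contexts, orders, or partial states.

We start with the models that the algorithm will guess.

\begin{definition}
A model is \emph{$k$-sparse} if each of its equations has the same value, its
\emph{default}, in all but at most $k$ entries.
\end{definition}

The equations of a $k$-sparse model are specified by the orders and, for each
variable, a default and a list of at most $k$ indexed entries. If an index is
listed twice, the first occurrence is used. Thus every such specification
defines a recursive model.

As far as its allowed interventions can tell, every model is sparse.

\begin{lemma}\label{lem:sparse}
If $M$ is a model with $|\I|\times|\R(\U)|\le k$, then there is a $k$-sparse
model $M^*$, similar to $M$ and with the same orders, such that
$M^*(\vec u,\iota)=M(\vec u,\iota)$ for all $\vec u\in\R(\U)$ and
$\iota\in\I$.\footnote{The proofs are in the appendix.}
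\end{lemma}

The lemma does not mention $\tau$, so it applies equally at the two levels. It
gives both halves of BEH's Theorem~5.5.\footnote{We use the numbering of the
full version of their paper, and spell out part (b) as it is understood in their
proof.}

\begin{theorem}\label{thm:main}
Let $M_L$ and $M_H$ be $\tau$-consistent, as they are whenever $M_H$ is a
$\tau$-$\alpha$ approximate abstraction of $M_L$. Each of the following can be
decided in nondeterministic time polynomial in $N$:
\begin{enumerate}
\item[(a)] whether some $M_H'$ similar to $M_H$ is a $\tau$-abstraction of
$M_L$;
\item[(b)] whether $M_H$ is a $\tau$-abstraction of some $M_L'$ similar to
$M_L$.
\end{enumerate}
It suffices to use $O(mN^2)$ basic operations and $N$ evaluations each of
$\tau$, $\omega_\tau$, and the unchanged model. This holds whether the new model
is required to be recursive or strongly recursive.
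\end{theorem}

Let us compare this with earlier arguments. Halpern (2000) showed that
satisfiability of causal formulas in recursive models is in NP by guessing an
order and the solutions under the relevant interventions, and checking that
these are compatible. The ideas of guessing an order and of ignoring most of the
model are already there. BEH's proof has the same shape. For (a), they impose
two conditions, PC1 and PC2, on pairs of abstracted solutions. They then define
partial equations from those solutions, argue that the equations respect the
order, and extend them, using a fixed value for unconstrained entries as we do.
For (b), they guess a table of solutions and introduce two further conditions.
The alternative of guessing a small model outright is standard in logic. Ibeling
and Icard (2018) use it for a causal logic of simulation programs, where the
small model comes from their completeness proof.

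The saving here comes from obtaining the small model by erasing entries of a
model that is assumed to exist. The entries that remain cannot conflict, since
they were already entries of one table. So we never need a criterion for when a
list of states comes from a recursive model, nor a proof that the criterion is
necessary and sufficient. Such criteria take some care, as the next example
shows.

\begin{example}
With a single context, PC1 says that interventions with the same image under
$\omega_\tau$ have the same abstracted solution. PC2 asks for an order on $\V_H$
such that, whenever two abstracted solutions differ at $Y$, the two high-level
interventions treat $Y$ or a predecessor of $Y$ differently.

Let each level have one context. Let $M_L$ have variables $A\in\{0,1,2\}$ and
$B\in\{0,1\}$, with equations saying that $A=0$ and that $B=1$ iff $A=1$. Let
$\I_L=\{\emptyset,\,A\gets1\}$. The high-level variables $C$ and $D$ are binary,
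and $\tau(a,b)=(\lfloor a/2\rfloor,b)$. The two interventions have images
$\emptyset$ and $C\gets0$, and abstracted solutions $(0,0)$ and $(0,1)$. PC1
holds because the images are distinct, and PC2 holds with $C\prec D$. But if a
recursive model has solution $(0,0)$ under $\emptyset$, then $(0,0)$ is also its
solution under $C\gets0$. So no $M_H'$ exists, although BEH's test accepts.
\end{example}

\section{THE CONSTRUCTIVE CASE}\label{sec:constructive}

BEH's Theorem~5.6 claims that when $\tau$ is constructive, the model $M_L'$ in
Theorem~\ref{thm:main}(b) always exists and can be found in polynomial time. Fan
and Zhang (2026) refuted this using a parity map. For completeness we give an
example of this kind; it is a smaller version of BEH's own Example~5.3.

\begin{example}\label{ex:parity}
Let each level have one context. The low-level variables $A$ and $B$ and the
high-level variable $Y$ are binary, and $\tau(a,b)=a\oplus b$ (addition mod 2),
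which is constructive. Let $M_H$ have the equation $Y=0$, and let $\I_L$ consist
of the four interventions that set a single variable. Each leaves both parities
possible, so its image is $\emptyset$. Hence $M_L'$ must give $A=B$ under all
four. But if $A\prec B$, then $A$ has the same value under $B\gets0$ as under
$B\gets1$. The case $B\prec A$ is symmetric. So $M_L'$ does not exist.
\end{example}

The trouble is that an intervention can disturb a cluster without setting its
high-level variable. The rest of the cluster must then compensate. The next
definition says that it can. We write $\iota_j$ for the restriction of $\iota$
to $\vec Z_j$.

\begin{definition}
A \emph{controller} for the cluster $\vec Z_j$ is a strongly recursive model
$K_j$, whose endogenous variables are $\vec Z_j$ and whose contexts are the
values of $Y_j$, such that $\tau_j(K_j(y,\iota_j))=y$ for every $y\in\R_H(Y_j)$
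and every $\iota\in\I_L$ for which $\omega_\tau(\iota)$ does not set $Y_j$.
\end{definition}

\begin{theorem}\label{thm:const}
Let $\tau$ be constructive and let $M_L$ and $M_H$ be $\tau$-consistent. Given a
controller for each cluster, we can find, in time polynomial in $N$, a model
$M_L'$ similar to $M_L$ of which $M_H$ is a $\tau$-abstraction. It is strongly
recursive if $M_H$ is.
\end{theorem}

Fan and Zhang recover BEH's conclusion by allowing an intervention to set a
variable on which $\tau_j$ depends only if its image sets $Y_j$. In that case,
any right inverse $\sigma_j$ of $\tau_j$ gives the controller
$\vec Z_j=\sigma_j(y)$; the use of a right inverse goes back to BEH. This covers
the climate example when interventions set entire wind or temperature maps.

Controllers also exist without this restriction. If only $A$ may be set in
Example~\ref{ex:parity}, then the equations $A=0$ and $B=A\oplus y$ form a
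controller. If $\tau_j$ is a nonconstant monotone Boolean function, such as
majority, then giving every variable in the cluster the value $y$ is a
controller for any $\I_L\subseteq\I_L^\tau$. Indeed, if $\omega_\tau(\iota)$
does not set $Y_j$, then $\tau_j$ maps some completion of $\iota_j$ to $y$, so
by monotonicity it maps the completion by $y$'s to $y$.

When every intervention with a high-level image is allowed, controllers describe
exactly the maps for which BEH's existence claim holds for strongly recursive
models.

\begin{proposition}\label{pro:converse}
Let $\tau$ be constructive and surjective. Suppose that for all strongly
recursive $\tau$-consistent $M_L$ and $M_H$ with $\I_L=\I_L^\tau$, there is a
strongly recursive $M_L'$ similar to $M_L$ of which $M_H$ is a
$\tau$-abstraction. Then every cluster has a controller.
\end{proposition}

\section{DISCUSSION AND CONCLUSIONS}

BEH's complexity bound rests on one fact: solving a recursive model reads at
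most one entry of each equation. A model that is tested on only $N$ pairs can
therefore be taken to be $N$-sparse, and then it serves as its own certificate.

Since Lemma~\ref{lem:sparse} preserves all solutions under allowed
interventions, the same algorithm can enforce any further requirement on those
solutions that can be checked in polynomial time. For example, it can require
each prediction of the new model to lie within a given distance of the old one.
In the constructive case, clustering alone does not guarantee a decomposition,
but no guessing is needed once we know how each cluster can compensate for the
interventions that leave its high-level variable unset.

\appendix
\section*{Appendix: Proofs}

Each result is restated before its proof. The first two proofs make up the
entire argument for the main theorem.

\begin{restated}{Lemma~\ref{lem:sparse}}
If $M$ is a model with $|\I|\times|\R(\U)|\le k$, then there is a $k$-sparse
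model $M^*$, similar to $M$ and with the same orders, such that
$M^*(\vec u,\iota)=M(\vec u,\iota)$ for all $\vec u\in\R(\U)$ and $\iota\in\I$.
\end{restated}

\begin{proof}
Solve $M$ for each pair $(\vec u,\iota)$, and mark the entries that are read.
Each equation gets at most $k$ marks. Obtain $M^*$ by overwriting all unmarked
entries of each $F_X$ with one fixed value in $\R(X)$. The computation of
$M(\vec u,\iota)$ reads only marked entries, so it is, step for step, also the
computation of $M^*(\vec u,\iota)$.
\end{proof}

\begin{restated}{Theorem~\ref{thm:main}}
Let $M_L$ and $M_H$ be $\tau$-consistent. We can decide in nondeterministic time
polynomial in $N$ (a) whether some $M_H'$ similar to $M_H$ is a
$\tau$-abstraction of $M_L$, and (b) whether $M_H$ is a $\tau$-abstraction of
some $M_L'$ similar to $M_L$. It suffices to use $O(mN^2)$ basic operations and
$N$ evaluations each of $\tau$, $\omega_\tau$, and the unchanged model. This
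holds whether the new model is required to be recursive or strongly recursive.
\end{restated}

\begin{proof}
Guess a map $\tau_\U$ and an $N$-sparse model similar to the one being replaced,
with a single order if strong recursiveness is required. Accept if $\tau_\U$ is
surjective and the $N$ instances of (\ref{eq:abs}) hold with the guessed model
in place.

If the algorithm accepts, then the guessed model is as required, by definition.
Conversely, suppose that a suitable model exists. By $\tau$-consistency, each
level has at most $N$ pairs of a context and an allowed intervention. So
Lemma~\ref{lem:sparse} replaces the suitable model by an $N$-sparse one with the
same orders, without changing either side of (\ref{eq:abs}). Hence some guess is
accepted.

The guess consists of at most $N$ values of $\tau_\U$, $N$ orders, $m$ defaults,
and $mN$ entries. Checking surjectivity takes at most $N^2$ comparisons. Each
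instance of (\ref{eq:abs}) takes one evaluation each of $\tau$, $\omega_\tau$,
and the unchanged model, and at most $m$ searches in lists of length at most $N$
to solve the guessed model. This gives the stated bound.
\end{proof}

\begin{restated}{Theorem~\ref{thm:const}}
Let $\tau$ be constructive and let $M_L$ and $M_H$ be $\tau$-consistent. Given a
controller for each cluster, we can find, in time polynomial in $N$, a model
$M_L'$ similar to $M_L$ of which $M_H$ is a $\tau$-abstraction. It is strongly
recursive if $M_H$ is.
\end{restated}

\begin{proof}
Choose any surjection $\tau_\U$. Give the variables in $\vec Z_{n+1}$ constant
equations. For $j\le n$, give the variables in $\vec Z_j$ the equations of
$K_j$, with the context of $K_j$ replaced by
\[
y_j=F_{Y_j}\bigl(\tau_\U(\vec u),(\tau_k(\vec z_k))_{k\ne j}\bigr),
\]
where $F_{Y_j}$ is the equation of $M_H$. In context $\vec u$, order the
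clusters as $M_H$ orders their high-level variables in context
$\tau_\U(\vec u)$, order each cluster as its controller does, and put
$\vec Z_{n+1}$ last. Since $y_j$ depends only on $\vec u$ and earlier clusters,
this defines a recursive model $M_L'$, which is strongly recursive if $M_H$ is.

Let $\vec v=M_L'(\vec u,\iota)$ with $\iota\in\I_L$. Since
$\vec v\in\Rst(\iota)$, the state $\tau(\vec v)$ agrees with
$\omega_\tau(\iota)$. Each $\vec z_j$ solves $K_j$ in context $y_j$ under
$\iota_j$. So if $\omega_\tau(\iota)$ does not set $Y_j$, then
$\tau_j(\vec z_j)=y_j$; that is, $\tau(\vec v)$ satisfies the equation of $Y_j$.
By uniqueness of solutions,
$\tau(\vec v)=M_H(\tau_\U(\vec u),\omega_\tau(\iota))$.

The equations of $M_L'$ are compositions of given functions with $\tau_\U$,
whose table has at most $N$ rows. Each solution of $M_L'$ takes one evaluation
of each $F_{Y_j}$, $K_j$, and $\tau_j$. So the model and all $N$ of its
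solutions are found in polynomial time.
\end{proof}

\begin{restated}{Proposition~\ref{pro:converse}}
Let $\tau$ be constructive and surjective. Suppose that for all strongly
recursive $\tau$-consistent $M_L$ and $M_H$ with $\I_L=\I_L^\tau$, there is a
strongly recursive $M_L'$ similar to $M_L$ of which $M_H$ is a
$\tau$-abstraction. Then every cluster has a controller.
\end{restated}

\begin{proof}
Give both levels exogenous variables $U_1,\ldots,U_n$, where $U_j$ has the range
of $Y_j$. Let $M_H$ have the equations $Y_j=U_j$, let $M_L$ have constant
equations, and take $\I_L=\I_L^\tau$ and $\I_H=\omega_\tau(\I_L)$. The
hypothesis provides $M_L'$ and a surjection $\tau_\U$ satisfying (\ref{eq:abs}).

Fix $j\le n$. For each $y\in\R_H(Y_j)$, choose $\vec u_y$ so that $U_j=y$ in
$\tau_\U(\vec u_y)$. Define the equations of $K_j$ in context $y$ by taking
those of $M_L'$ in context $\vec u_y$ and eliminating the variables outside
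$\vec Z_j$ by substitution. The result respects the order of $M_L'$, so $K_j$ is
strongly recursive. Since $\iota_j$ sets no eliminated variable,
$K_j(y,\iota_j)$ is the restriction of $M_L'(\vec u_y,\iota_j)$ to $\vec Z_j$.

Now let $\iota\in\I_L$, and suppose that $\omega_\tau(\iota)$ does not set
$Y_j$. Then $\tau_j$ takes every value in $\R_H(Y_j)$ on the completions of
$\iota_j$. The other clusters are left free by $\iota_j$, and every $\tau_k$ is
surjective, so $\tau(\Rst(\iota_j))=\R_H(\V_H)$. Thus $\iota_j\in\I_L^\tau$ and
$\omega_\tau(\iota_j)=\emptyset$. Applying (\ref{eq:abs}) to $\vec u_y$ and
$\iota_j$ gives $\tau_j(K_j(y,\iota_j))=y$.
\end{proof}

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}

\item Beckers, S., F.~Eberhardt, and J.~Y. Halpern (2019). Approximate causal
abstraction. In \emph{Proc.\ 35th Conference on Uncertainty in Artificial
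Intelligence}. Full version: arXiv:1906.11583.

\item Beckers, S. and J.~Y. Halpern (2019). Abstracting causal models. In
\emph{Proc.\ 33rd AAAI Conference on Artificial Intelligence}, pp.~2678--2685.

\item Chalupka, K., T.~Bischoff, P.~Perona, and F.~Eberhardt (2016).
Unsupervised discovery of El Ni\~no using causal feature learning on microlevel
climate data. In \emph{Proc.\ 32nd Conference on Uncertainty in Artificial
Intelligence}.

\item Fan, S. and J.~Zhang (2026). Characterizing constructive causal
abstraction via intervention composition. arXiv:2612.29649.

\item Halpern, J.~Y. (2000). Axiomatizing causal reasoning. \emph{Journal of
Artificial Intelligence Research 12}, 317--337.

\item Halpern, J.~Y. (2016). \emph{Actual Causality}. MIT Press.

\item Ibeling, D. and T.~Icard (2018). On the conditional logic of simulation
models. In \emph{Proc.\ 27th International Joint Conference on Artificial
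Intelligence}. arXiv:1805.02859.

\item Rubenstein, P.~K., S.~Weichwald, S.~Bongers, J.~M. Mooij, D.~Janzing,
M.~Grosse-Wentrup, and B.~Sch\"olkopf (2017). Causal consistency of structural
equation models. In \emph{Proc.\ 33rd Conference on Uncertainty in Artificial
Intelligence}.

\end{list}

\end{document}
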